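# A Doubly Robust Direct Method: One Simulator for Every Policy in a Finite Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct method of off-policy evaluation fits a simulator and reads policy values from it. Under misspecification it is biased, and the best fit depends on the policy being evaluated. We show that both drawbacks can be removed by letting the simulator be an ensemble of models outside the given class. We work with finite spaces of any size and with finite classes of policies and models, whose sizes enter logarithmically.

With a known behavior policy and bounded importance ratios, we learn one simulator that has three properties up to $\tilde O(1/n)$ terms. Its expected log-likelihood matches the best model in the class. For every policy, its action values give a doubly robust (DR) estimator as good as the best DR estimator tuned to that policy. Its own value predictions match that estimator's error up to a logarithmic factor. This construction uses a fixed point and is not computationally efficient.

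For Markov decision processes with an unknown behavior policy and bounded occupancy ratios, we give an explicit simulator whose bias is bounded by a product of two approximation errors, with polynomial dependence on the horizon and no completeness assumption. Finally, we show that with a known behavior policy the benchmark can be the normalized local risk of an arbitrary estimator, at a sample overhead polynomial in the horizon and the inverse accuracy.

## 1 Introduction

A log of past decisions is rarely used for only one question. The same data must serve to compare many candidate policies, and often to optimize over them. A simulator of the environment is the most convenient summary for this purpose, provided that its answers can be trusted.

The literature on *off-policy evaluation* (OPE) has mostly concluded that they cannot. The **direct method (DM)** trusts the simulator. **Importance sampling (IS)** discards it and pays in variance. **Doubly robust (DR)** estimators keep it only as a control variate (Dudík et al., 2011; Jiang & Li, 2016).

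Farajtabar, Chow and Ghavamzadeh (2018) single out two drawbacks of DM. Its bias is hard to quantify, and the right training loss depends on the evaluation policy. Their *more robust doubly robust* (MRDR) estimator works around both. It fixes the policy in advance, fits the model that minimizes the DR variance for that policy, and lets IS remove the bias. The result is one model per policy, and none of them is meant to describe the environment.

In this paper, we show that these drawbacks come from requiring the learned model to belong to the model class. We construct a *doubly robust direct method* (DRDM) and prove four results.

1. With a known behavior policy and bounded importance ratios, one ensemble simulator competes at once with maximum likelihood and with the MRDR oracle of every policy in a finite class $\Pi$. It does so both as a control variate and as a direct estimator (Theorem 1).
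2. The price of not knowing the policy is a term proportional to $\log|\Pi|/n$. This term is unavoidable, and so is leaving the model class (Proposition 1).
3. In a Markov decision process (MDP) with bounded occupancy ratios, the simulator can be built by backward induction without knowing the behavior policy. It is accurate if either a class of dynamics or a class of occupancy ratios is correct (Theorem 2).
4. In the first setting, the MRDR oracle can be replaced by any estimator, biased or not. The estimator is judged by its normalized worst-case risk when a small fraction of episodes is cut short (Theorem 3).

## 2 Preliminaries

### 2.1 Decision Processes

States, actions and rewards take values in finite sets, whose sizes appear in none of our bounds. The reward $r_t$ lies in a set $\mathcal R_t\subset[0,1]$ containing $0$, with $\sum_{t<T}\max\mathcal R_t\le1$. Discounting is absorbed in this normalization.

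The observations are $o_0=x_0$ and $o_t=(r_{t-1},x_t)$. The history is $h_t=(o_0,a_0,\dots,a_{t-1},o_t)$, and a trajectory is $\xi=h_T$. We write $z_t$ for $h_t$ with its last observation erased.

An *environment*, or *model*, $M$ is a collection of kernels $M(o_t\mid z_t)$. It is an MDP if these depend on $z_t$ only through $(t,x_{t-1},a_{t-1})$. For a policy $\pi$, the value, state values and action values in $M$ are denoted $\rho^\pi_M$, $V^\pi_M$ and $Q^\pi_M$. All lie in $[0,1]$.

### 2.2 Off-policy Evaluation Problem

We observe $n$ independent trajectories generated by a behavior policy $\pi_b$ in an unknown environment $P$. The symbols $\mathbb E_M$, $M(\xi)$ and $\mathrm{KL}(P\|M)$ refer to trajectory laws under $\pi_b$. The learner knows a finite class $\Pi$, but not which of its members will be evaluated.

A *simulator* is a uniform ensemble $M_1,\dots,M_n$. To simulate from any history, one draws a member and rolls it out. Its predictions are
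$$\hat\rho^\pi=\frac1n\sum_i\rho^\pi_{M_i},\qquad \hat Q^\pi=\frac1n\sum_iQ^\pi_{M_i}.$$
Neither the members nor their weights depend on $\pi$. Throughout, $C$ denotes a universal constant.

## 3 Existing Approaches to OPE

### 3.1 Importance Sampling and Doubly Robust Estimators

Let $\omega_{0:t}=\prod_{k\le t}\pi(a_k|h_k)/\pi_b(a_k|h_k)$, with $\omega_{0:-1}=1$.

**Assumption 1.** The policy $\pi_b$ is known. Every $\pi\in\Pi$ is absolutely continuous with respect to it, and $\omega_{0:t}\le W$ on all histories, for some $W\ge1$.

The IS score is $Y=\sum_t\omega_{0:t}r_t\in[0,W]$. A *table* is a function $q(h_t,a)\in[0,1]$. It defines
$$c^q_t=\omega_{0:t-1}\sum_a\pi(a|h_t)q(h_t,a)-\omega_{0:t}\,q(h_t,a_t),\qquad \mathrm{DR}_q=Y+\sum_{t<T}c_t^q .$$
We suppress the dependence on $\pi$. We have $|c_t^q|\le W$ and $\mathbb E_M\mathrm{DR}_q=\rho_M^\pi$ for every $M$. Moreover $|\mathrm{DR}_q-v|\le B:=(T+1)W$ for all $v\in[0,1]$. Put $\sigma^2_\pi(q)=\mathrm{Var}_P(\mathrm{DR}_q)$.

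Call $c(h_t,a_t)$ a *step-$t$ control variate* if it has mean zero given $h_t$. Control variates of different steps are orthogonal. Write $c^M_t$ for $c_t^q$ with $q=Q_M^\pi$. Since $\mathbb E_M[Y\mid h_t,a_t]=\sum_{k<t}\omega_{0:k}r_k+\omega_{0:t}Q^\pi_M(h_t,a_t)$,
$$\mathbb E_M[(Y+c_t^M)\,c]=0\quad\text{for every step-}t\text{ control variate }c. \tag{1}$$
Consequently,
$$\sigma^2_\pi(q)=\sigma_\pi^2(Q^\pi_P)+\sum_t\mathbb E_P(c_t^q-c_t^P)^2. \tag{2}$$

MRDR minimizes an estimate of $\sigma_\pi^2$ over a class $\mathcal Q$. Its oracle therefore has variance
$$\sigma^2_{\pi,\mathcal Q}=\min_{q\in\mathcal Q}\sigma_\pi^2(q).$$
This criterion goes back to Cao et al. (2009) and was developed further by Kallus & Uehara (2019). Mou et al. (2022) give finite-sample upper and lower bounds for weighted model fitting in bandits. All of these treat one target at a time.

### 3.2 Direct Estimators

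Value-aware losses (Farahmand et al., 2017) and minimax model learning (Voloshin et al., 2021) choose a compromise inside the model class. The latter, like the minimax estimators of Uehara et al. (2020), uses classes of both weights and value functions. Targeted learning (van der Laan & Rubin, 2006; Bibaut et al., 2019) makes a plug-in estimator doubly robust by perturbing a fitted model, given the targets and estimates of their weights.

### 3.3 Forecasting for Many Users

Our construction uses *defensive forecasting* (Levin, 1976; Vovk et al., 2005), in which a forecast is chosen so that a gambler cannot profit from it. Chernov & Vovk (2009) used this idea to compete under several losses at once for binary outcomes. Bets on IS scores appear in Karampatziakis et al. (2021).

One predictor also serves many users in multi-group learning (Tosh & Hsu, 2022), omniprediction (Gopalan et al., 2022; Noarov & Roth, 2026) and universal adaptability to covariate shift (Kim et al., 2022). These works concern one-step prediction. In our setting, the predictions for all policies and all steps must come from the same dynamics, and the action values at early steps depend on every later kernel.

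## 4 The Doubly Robust Direct Method

### 4.1 Learning a Model against Bets

A *bet* is a payoff $\mathcal E(M,\xi)\ge0$. We use likelihood bets, together with $J$ *bounded bets* of the form $\mathcal E=1+g$ with $|g|\le1/2$. Each of the two groups receives half of one unit of capital, split evenly.

In round $i$, the learner chooses $M_i$ using $\xi_1,\dots,\xi_{i-1}$. The capital of each bet is then multiplied by $\mathcal E(M_i,\xi_i)$. DRDM chooses $M_i$ to keep the total capital from growing, and it outputs $M_1,\dots,M_n$.

**Lemma 1.** *Suppose the expected total capital after round $n$ is at most $2$.*

*(a) A bet with initial capital $p$ satisfies $\mathbb E\sum_i\log\mathcal E(M_i,\xi_i)\le\log(2/p)$.*

*(b) With probability at least $1-\delta$, every bounded bet satisfies*
$$\sum_i\Big(\mathbb E_P\,g(M_i,\xi)-2\,\mathbb E_P\,g(M_i,\xi)^2\Big)\le2\log(6J/\delta),$$
*where $\xi$ is a fresh trajectory.*

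*Proof.* See Appendix A. ∎

### 4.2 DRDM with a Known Behavior Policy

**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal M$ be a finite class of models and $\mathcal Q$ a finite class of tables. Set $L=\log(30nT|\Pi||\mathcal Q|/\delta)$. There is a learner whose simulator satisfies the following in every environment $P$.*

**(i) Likelihood.**
$$\mathbb E\,\frac1n\sum_i\mathrm{KL}(P\|M_i)\le\min_{M\in\mathcal M}\mathrm{KL}(P\|M)+\frac{\log(4|\mathcal M|)}n .$$

*Moreover, with probability at least $1-\delta$, the next two bounds hold for all $\pi\in\Pi$ simultaneously.*

**(ii) Control variate.**
$$\sigma^2_\pi(\hat Q^\pi)\le\sigma^2_{\pi,\mathcal Q}+\frac{64\,TW^2L}{n}.$$

**(iii) Direct estimate.**
$$|\hat\rho^\pi-\rho_P^\pi|\le6\,\sigma_{\pi,\mathcal Q}\sqrt{\frac Ln}+\frac{25(T+1)WL}{n}.$$

*Proof.* See Appendix B. ∎

Nothing is assumed about $P$. It need not be Markov, and both classes may be arbitrarily wrong. The class $\mathcal Q$ may, for instance, contain $Q_M^\pi$ for all $M\in\mathcal M$ and $\pi\in\Pi$.

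The theorem has three consequences. **1)** Likelihood and variance reduction need not be traded against each other, since (i) and (ii) both have leading constant one. **2)** The error of DM is controlled without an IS correction at query time. **3)** Since (iii) is uniform over $\Pi$, it also covers a policy obtained by optimizing over $\Pi$ inside the simulator.

The members $M_i$ depend on the history and are obtained from a fixed-point theorem. We do not claim that they can be computed efficiently.

The next result shows that the remainder in (ii) has the right dependence on $W$ and $|\Pi|$, and that the learner must leave the class.

**Proposition 1.** *For all $W\ge2$ and $d\ge2$, there is a contextual bandit problem satisfying Assumption 1, with $|\Pi|=2^d$ and $|\mathcal Q|=2$, in which the following hold.*

*(a) For every $n$ and every learner that outputs one table $\hat q$, some environment has*
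$$\mathbb E\max_{\pi}\big[\sigma_\pi^2(\hat q)-\sigma^2_{\pi,\mathcal Q}\big]\ge\tfrac1{64}\min\{W,\;W^2d/n\}.$$

*(b) In some environment, every $q$ in the convex hull of $\mathcal Q$ has $\max_\pi[\sigma_\pi^2(q)-\sigma^2_{\pi,\mathcal Q}]\ge(W-1)/8$.*

*Proof.* See Appendix B. ∎

### 4.3 DRDM for Markov Decision Processes

The bound $W$ can be exponential in $T$. We now remove it, along with the knowledge of $\pi_b$.

Let $P$ be an MDP with kernels $P_t(r,x'|x,a)$ and a fixed initial state. A random initial state is handled by prepending a step. Let $\Pi$ consist of Markov policies. Denote by $\mu_t$ and $d_t^\pi$ the laws of $(x_t,a_t)$ under $\pi_b$ and $\pi$.

**Assumption 2.** For all $\pi\in\Pi$ and all $t$, the ratio $w_t^\pi=d_t^\pi/\mu_t$ exists and is at most $\kappa$.

The learner is given two finite classes, both possibly misspecified:

- a class $\mathcal M$ of MDPs, which contains the MDP with uniform kernels;
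- a class $\mathcal W$ of sequences $w=(w_t)_{t<T}$ of functions of $(x,a)$ with values in $[0,\kappa]$, which contains $0$.

The efficiency bound of the MDP (Jiang & Li, 2016; Kallus & Uehara, 2020) is
$$v_\pi=\sum_t\mathbb E_{\mu_t}\big[(w_t^\pi)^2\,\mathrm{Var}(r_t+V_P^\pi(x_{t+1})\mid x_t,a_t)\big].$$

**Theorem 2.** *Let Assumption 2 hold and set $L=\log(12n|\Pi||\mathcal W|/\delta)$. There is a learner, not using $\pi_b$, whose simulator consists of MDPs and satisfies the following. The model errors $\tau_t^2=\frac1n\sum_i\mathbb E_{\mu_t}\mathrm{TV}(P_t,M_{i,t})^2\le1$ obey*
$$2\,\mathbb E\,\tau_t^2\le\min_{M\in\mathcal M}\mathbb E_{\mu_t}\mathrm{KL}(P_t\|M_t)+\frac{\log(4T|\mathcal M|)}{n}.$$
*With probability at least $1-\delta$, for all $\pi\in\Pi$ and $w\in\mathcal W$,*
$$|\hat\rho^\pi-\rho^\pi_P|\le\sum_t\alpha_t\tau_t+6\Big(s_\pi+\sum_t\alpha_t\Big)\sqrt{\frac Ln}+\frac{16\,T\kappa L}{n},$$
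*where $\alpha_t=\|w_t-w_t^\pi\|_{L^2(\mu_t)}$ and $s_\pi=\min\{T\sqrt\kappa,\ \sqrt{v_\pi}+2T\kappa\sum_t\tau_t\}$.*

*Proof.* See Appendix C. ∎

This is double robustness for the simulator itself.

- If $w^\pi\in\mathcal W$, the error is $O(T\sqrt{\kappa L/n}+T\kappa L/n)$, however poor $\mathcal M$ is.
- If $P\in\mathcal M$, the choice $w=0$ gives the same rate in probability, with $\log(4T|\mathcal M|)$ added to $L$.
- If $\alpha_t\to0$, $\tau_t\to0$ and $\alpha_t\tau_t=o(n^{-1/2})$, the leading term is $6\sqrt{v_\pi L/n}$.

The learner never has to identify the correct weights. It needs no class of value functions and no closure under Bellman operators. Each member is computed by backward induction, with one scalar equation for each $(t,x,a)$.

For one policy and one step, the first case is the phenomenon of Kim et al. (2022). Our contribution is the product bound, attained by one sequential simulator for all of $\Pi$.

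### 4.4 Comparison with Arbitrary Estimators

We return to Assumption 1 and ask whether some estimator outside the DR family could do much better. A constant estimator is perfect at a single environment, so any comparison needs a neighborhood. We use early termination.

A *termination rule* of size $\varepsilon$ is a collection $p_t(h_t)\ge0$, for $0\le t\le T$, with $\sum_tp_t(h_t)\le\varepsilon$ along every trajectory. It defines a law $P^p$ as follows. Draw $\xi\sim P$. With probability $p_t(h_t)$, replace $o_t$ and all later observations by a fixed state with zero reward, and redraw the later actions from $\pi_b$.

Survival up to step $t$ depends only on $h_t$, so the actions still follow $\pi_b$. Hence $P^p$ is the trajectory law of an environment. For an estimator $A$ of the value of $\pi$ that uses $m$ trajectories, define
$$R_\varepsilon(A,P)=\sup_p\;m\,\mathbb E_{P^p}\big(A-\rho^\pi_{P^p}\big)^2 .$$

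**Theorem 3.** *Let Assumption 1 hold and $0<\varepsilon\le1/2$. For each $\pi\in\Pi$, let $A_\pi$ be any estimator that uses $m$ trajectories. There is a learner that calls the $A_\pi$ as black boxes, uses at most $CT^4m/\varepsilon^6$ trajectories, and outputs one simulator such that, for every $P$ and every $\pi\in\Pi$,*
$$\mathbb E\,\sigma_\pi^2(\hat Q^\pi)\le(1+C\varepsilon)\,R_\varepsilon(A_\pi,P)+\frac{CW^2}{m}\Big(\frac{T^4}{\varepsilon^3}+\log(m|\Pi|)\Big).$$

*Proof.* See Appendix D. ∎

The sample overhead does not depend on $W$, on $\Pi$, or on the sizes of the spaces. Two restrictions matter. The theorem compares normalized risks, and the simulator uses more data than $A_\pi$. Also, the environments $P^p$ need not be Markov, so an estimator that relies on the Markov property can have a large $R_\varepsilon$.

The idea that a good estimator reveals its own influence function is due to Klaassen & van Zwet (1985) and Klaassen (1987). Kothari & Livni (2018) extract learners from tests, with polynomial overhead. Our treatment of bias is an algorithmic version of the argument of Hodges & Lehmann (1951).

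## 5 Conclusions

We showed that one ensemble simulator can replace a separately tuned MRDR model for every policy in a finite class. Its direct predictions inherit the accuracy of DR up to a logarithmic factor. In MDPs, the same principle makes the direct method doubly robust with polynomial dependence on the horizon.

We leave three questions open: **1)** whether the ensemble of Theorem 1 can be computed efficiently, **2)** whether it can be replaced by a single model at the same rates, and **3)** whether the factor $T$ in Theorem 1(ii) is needed.

## A Proofs of Section 4.1

**Proof of Lemma 1.** The final capital $p\prod_i\mathcal E(M_i,\xi_i)$ of any bet has mean at most $2$. Jensen's inequality gives (a).

For (b), let $p=1/(2J)$. For a bounded bet, put
$$a_i=\mathbb E_P\frac1{1+g(M_i,\xi)},\qquad Z=p\prod_i\big(1+g(M_i,\xi_i)\big),\qquad Z'=p\prod_i\frac1{a_i\,(1+g(M_i,\xi_i))}.$$
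Each factor of $Z'$ has conditional mean one, so $\mathbb EZ'=p$. Summed over the bounded bets, $Z$ and $Z'$ have means at most $2$ and $1$. By Markov's inequality, both sums are at most $3/\delta$ with probability at least $1-\delta$.

On this event $p^2/\prod_ia_i=ZZ'\le9/\delta^2$, that is, $-\sum_i\log a_i\le2\log(6J/\delta)$. To conclude, use $-\log a_i\ge1-a_i$ and $1/(1+g)\le1-g+2g^2$. ∎

**A grid of stakes.** For $D\ge1$, let $\Lambda_D=\{2^{-k}/(4D):0\le k\le\lceil\log_2n\rceil\}$. This set has at most $n$ elements. If $0\le S\le D^2$ and $L\ge1$, then
$$\min_{\lambda\in\Lambda_D}\Big(\frac{2L}{n\lambda}+2\lambda S\Big)\le6\sqrt{\frac{SL}n}+\frac{16DL}n. \tag{3}$$
Indeed, $\lambda_*=\min\{1/(4D),\sqrt{L/(nS)}\}$ is at least $1/(4D\sqrt n)$. So the grid has a point in $[\lambda_*/2,\lambda_*]$, and that point satisfies (3).

## B Proofs of Section 4.2

### B.1 Choosing the Model

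Let $\zeta=1/(2n(T+1))$. Let $\mathcal S$ be the set of models all of whose kernels have the form $(1-\zeta)K+\zeta\,\mathrm{Unif}$, with $K$ a probability vector. As a set of kernels, $\mathcal S$ is compact and convex.

**Lemma 2.** *Let $\mathcal E\ge0$ be continuous in $M\in\mathcal S$, and suppose $\mathbb E_M\mathcal E(M,\xi)=1$ for all $M\in\mathcal S$. Then some $M\in\mathcal S$ satisfies $\mathbb E_P\mathcal E(M,\xi)\le(1-\zeta)^{-(T+1)}$ for every environment $P$.*

*Proof.* Let $U_M(h)$ be the expected value of $\mathcal E(M,\xi)$ when the history $h$ is completed using $M$ and $\pi_b$. It is continuous in $M$.

Map $M$ to the set of all $M'\in\mathcal S$ whose kernel at every prefix $z$ maximizes $\sum_oM'(o|z)U_M(z,o)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $M$.

Take any $P'\in\mathcal S$. We claim that completing $h$ with $P'$ gives an expected payoff $\mathcal E(M,\xi)$ of at most $U_M(h)$. This is trivial for full trajectories. The claim passes backward through an action because both completions use $\pi_b$. It passes backward through an observation because $M(\cdot|z)$ maximizes the average of $U_M(z,\cdot)$. Hence $\mathbb E_{P'}\mathcal E(M,\xi)\le\mathbb E_M\mathcal E(M,\xi)=1$.

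Given $P$, apply this to the model $P'$ with kernels $(1-\zeta)P+\zeta\,\mathrm{Unif}$. Then use $P'(\xi)\ge(1-\zeta)^{T+1}P(\xi)$ and $\mathcal E\ge0$. ∎

### B.2 Proof of Theorem 1

The likelihood bets are $M'(\xi)/M(\xi)$ for $M'\in\mathcal M$. For each $\pi\in\Pi$, we use three families of bounded bets:
$$
\begin{aligned}
g^{(1)}&=\frac{(c_t^M-c_t^q)(Y+c_t^M)}{16W^2}, && q\in\mathcal Q,\ t<T;\\
g^{(2)}&=\frac{(v-\rho_M^\pi)(Y-\rho_M^\pi)}{8W}, && v\in\{0,\tfrac1n,\dots,1\};\\
g^{(3)}&=\pm\lambda\,(\mathrm{DR}_q-\rho_M^\pi), && q\in\mathcal Q,\ \lambda\in\Lambda_B.
\end{aligned}
$$
Each is bounded by $1/4$ and is polynomial in the kernels of $M$. Each has mean zero under $M$, by (1) or by the unbiasedness of IS and DR. There are $J\le5nT|\Pi||\mathcal Q|$ of them, so $\log(6J/\delta)\le L$.

In each round, apply Lemma 2 to the average of all bets, weighted by their current capital. The expected final capital is then at most $(1-\zeta)^{-n(T+1)}\le2$, so Lemma 1 applies.

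**Part (i).** Apply Lemma 1(a) with $p=1/(2|\mathcal M|)$. Given the past, the mean of $\log(M'(\xi_i)/M_i(\xi_i))$ is $\mathrm{KL}(P\|M_i)-\mathrm{KL}(P\|M')$. This proves (i).

For the other two parts, we work on the event of Lemma 1(b).

**Part (ii).** Let $\|\cdot\|$ be the $L^2(P)$ norm and put $d=c_t^M-c_t^q$. Applying (1) under $P$ gives
$$\mathbb E_P[d\,(Y+c_t^M)]=\mathbb E_P[d\,(c_t^M-c_t^P)]=\tfrac12\big(\|c_t^M-c_t^P\|^2-\|c_t^q-c_t^P\|^2+\|d\|^2\big).$$
Since $|Y+c_t^M|\le2W$, we also have $2\mathbb E_P(g^{(1)})^2\le\|d\|^2/(32W^2)$. The terms in $\|d\|^2$ cancel, and Lemma 1(b) yields
$$\frac1n\sum_i\|c_t^{M_i}-c_t^P\|^2\le\|c_t^q-c_t^P\|^2+\frac{64W^2L}{n}.$$
Sum over $t$, apply (2), and use the convexity of $\sigma_\pi^2$.

**Part (iii).** Let $b_i=\rho_P^\pi-\rho^\pi_{M_i}$. Choose $v$ within $1/n$ of $\rho_P^\pi$, and put $u_i=v-\rho^\pi_{M_i}$. We have $\mathbb E_P(Y-\rho^\pi_{M_i})^2\le W+1\le2W$. Therefore, in round $i$,
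$$\mathbb E_Pg^{(2)}-2\mathbb E_P(g^{(2)})^2\ge\frac{2u_ib_i-u_i^2}{16W}=\frac{b_i^2-(v-\rho_P^\pi)^2}{16W}.$$
It follows that $\sum_ib_i^2\le33WL$.

The bet $g^{(3)}$ has mean $\pm\lambda b_i$ and second moment $\lambda^2(\sigma_\pi^2(q)+b_i^2)$. Hence, for every $\lambda\in\Lambda_B$,
$$\Big|\frac1n\sum_ib_i\Big|\le\frac{2L}{n\lambda}+2\lambda\sigma_\pi^2(q)+\frac{66\lambda WL}{n}.$$
The last term is at most $9L/n$, because $\lambda\le1/(8W)$. Apply (3) with $D=B$ and minimize over $q$. ∎

### B.3 Proof of Proposition 1

There are two actions, with $\pi_b(1|x)=1/W$. The contexts $1,\dots,d$ have probability $p$ each, and context $0$ has the remaining mass. Action $1$ in context $j\ge1$ pays $\theta_j\in\{0,1\}$. All other rewards are zero.

For $U\subseteq\{1,\dots,d\}$, the policy $\pi_U$ plays action $1$ exactly on $U$. Let $\mathcal Q=\{q^0,q^1\}$, where $q^b(x,a)=b\,\mathbf 1\{a=1\}$.

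Put $U_b=\{j:\theta_j=b\}$. The table $q^b$ is exact on the actions played by $\pi_{U_b}$. By (2), any table $q$ has excess variance for that policy of at least
$$p(W-1)\sum_{j\in U_b}(q(j,1)-\theta_j)^2 .$$

For (a), draw $\theta$ uniformly and take $p=\min\{1/d,W/(2n)\}$. The pair $(j,1)$ is absent from the data with probability $(1-p/W)^n\ge1/2$. In that case the expected squared error at $j$ is at least $1/4$. So the larger of the two excesses has mean at least $dp(W-1)/16\ge dpW/32$, which gives the claim.

For (b), put mass $1/2$ on each of the contexts $1$ and $2$, with $\theta_1=0$ and $\theta_2=1$. A convex combination predicts the same number $\beta$ for both contexts, and $\max\{\beta^2,(1-\beta)^2\}\ge1/4$. ∎

## C Proofs of Section 4.3

For an MDP $M$, define
$$\Delta_t^M=r_t+V^\pi_M(x_{t+1})-Q_M^\pi(x_t,a_t)\in[-1,1].$$
The likelihood bets are $M'_t(o_{t+1}|x_t,a_t)/M_t(o_{t+1}|x_t,a_t)$, one for each $t<T$ and $M'\in\mathcal M$. The bounded bets are
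$$g=\pm\lambda X^M,\qquad X^M=\sum_tw_t(x_t,a_t)\Delta_t^M,$$
for $\pi\in\Pi$, $w\in\mathcal W$ and $\lambda\in\Lambda_{T\kappa}$. Thus $J\le2n|\Pi||\mathcal W|$.

**Choosing the model.** We construct $M_t$ for $t=T-1,\dots,0$. Fix $(x,a)$ and write $o=(r,x')$. Define two functions of $o$:

- $\ell(o)$ is the sum of $M'_t(o|x,a)$ over the step-$t$ likelihood bets, weighted by their capital. It is positive because $\mathcal M$ contains the uniform MDP.
- $G(o)$ is the sum of $\pm\lambda w_t(x,a)(r+V_M^\pi(x'))$ over the bounded bets, weighted by their capital. It involves only later kernels, which are already chosen.

Set
$$M_t(o|x,a)=\frac{\ell(o)}{\nu-G(o)},$$
where $\nu>\max G$ is the unique number that makes these values sum to one. Summing the identity $M_t(o|x,a)(\nu-G(o))=\ell(o)$ over $o$ gives $\nu=\sum_o\ell(o)+\mathbb E_{M_t}G$.

The change in total capital is a sum over steps. The contribution of step $t$ is
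$$\frac{\ell(o)}{M_t(o|x,a)}-\sum_{o'}\ell(o')+G(o)-\mathbb E_{M_t}G=0 .$$
So the total capital always equals one, and Lemma 1 applies. Part (a) of the lemma and Pinsker's inequality give the bound on $\mathbb E\tau_t^2$.

**The value error.** Let $\bar\Delta_t^M=\mathbb E_P[\Delta_t^M\mid x_t,a_t]$. This is a difference of two means of a $[0,1]$-valued function, so $|\bar\Delta_t^M|\le\mathrm{TV}(P_t,M_t)$. Telescoping along a trajectory of $\pi$ in $P$ gives
$$\rho_P^\pi-\rho_M^\pi=\sum_t\mathbb E_{\mu_t}[w_t^\pi\bar\Delta^M_t]=\mathbb E_PX^M+\sum_t\mathbb E_{\mu_t}[(w_t^\pi-w_t)\bar\Delta_t^M].$$

Average this identity over the members. By Cauchy–Schwarz, the last sum contributes at most $\sum_t\alpha_t\tau_t$ in absolute value. By Lemma 1(b) and (3), the first term contributes at most
$$6\sqrt{SL/n}+16T\kappa L/n,\qquad\text{where } S=\frac1n\sum_i\mathbb E_P(X^{M_i})^2 .$$
It remains to show that $\sqrt S\le s_\pi+\sum_t\alpha_t$.

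**Bounding $S$.** Take all $L^2$ norms over a uniformly drawn member $M$ as well as over the trajectory. Replacing $w$ by $w^\pi$ changes $\sqrt S$ by at most $\sum_t\alpha_t$. Since $\|w_t^\pi\|^2_{L^2(\mu_t)}\le\kappa$, the norm of $\sum_tw_t^\pi\Delta_t^M$ is at most $T\sqrt\kappa$. This gives the first entry of $s_\pi$.

For the second entry, note that $\sum_tw_t^\pi\Delta_t^P$ is a sum of martingale differences, so its norm is $\sqrt{v_\pi}$. The difference $Q_P^\pi-Q_M^\pi$ at step $t$ is the conditional mean of $\sum_{k\ge t}\bar\Delta^M_k$ under $\pi$. Its norm under $\pi$ is therefore at most $\sqrt\kappa\sum_k\tau_k$. The same bound holds for $V_P^\pi-V_M^\pi$. Hence
$$\|w_t^\pi(\Delta_t^M-\Delta_t^P)\|_{\pi_b}\le\sqrt\kappa\,\|\Delta_t^M-\Delta_t^P\|_{\pi}\le2\kappa\sum_k\tau_k .$$
Summing over $t$ completes the proof of Theorem 2. ∎

## D Proofs of Section 4.4

We extract a short list of tables from each estimator, and then give the lists to Theorem 1. Fix $\pi$, and write $A=A_\pi$ and $R=R_\varepsilon(A,P)$. Set
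$$H=T+1,\qquad \eta=\frac{\varepsilon}{3H},\qquad \Gamma=\frac4\eta,\qquad K=\lceil H^2/\varepsilon^3\rceil .$$
We use only termination rules with $\eta\le p_t\le3\eta$.

Represent an episode cut at step $t$ by its prefix $z_t$, and treat the padding as part of the internal randomness of $A$. Then $P^p$ is a law on prefixes and full trajectories, and it can be sampled using logged data. The score $Y$ extends to prefixes because the padded rewards are zero.

By permuting its inputs at random, we may assume that $A$ is symmetric. Its bias $b(p)=\mathbb E_{P^p}A-\mathbb E_{P^p}Y$ satisfies $|b(p)|\le\sqrt{R/m}$. Also $m\mathrm{Var}_{P^p}(A)\le R$.

### D.1 The Influence Function

Let $\psi(y)=m\,\mathbb E\,A(y,y_2,\dots,y_m)$, where the $y_i$ are independent draws from $P^p$.

To estimate $\psi$, draw a pool of $Km$ points from $P^p$. Then independently draw $Km$ random seeds and $Km$ tuples $S_l$, each consisting of $m-1$ distinct members of the pool. Put $F(y)=K^{-1}\sum_lA(y,S_l)$, with the seeds held fixed.

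**Lemma 3.** *We have $\mathbb E\,\mathrm{Var}_{P^p}(F-\psi)\le3R/K$ and $\mathbb E\,\mathrm{Var}_{P^p}(F)\le(1+3/K)R$.*

*Proof.* Average $A$ over its seed, and let $A_k$ be the order-$k$ kernel in its decomposition of Hoeffding (1948). Put $v_k=\binom mk\mathbb EA_k^2$. Then $m\sum_{k\ge1}v_k\le R$ and $\mathrm{Var}(\psi)=mv_1\le R$.

Let $\bar F$ be the mean of $F$ given the pool. Up to terms that do not depend on $y$,
$$\bar F(y)-\psi(y)=m\sum_{k\ge2}\frac{\binom{m-1}{k-1}}{\binom{Km}{k-1}}\sum_{|S|=k-1}A_k(y,S),$$
where $S$ ranges over subsets of the pool. The summands are orthogonal, and $m\binom{m-1}{k-1}=k\binom mk$. Hence
$$\mathbb E\,\mathrm{Var}(\bar F-\psi)\le\sum_{k\ge2}kK^{-(k-1)}mv_k\le2R/K .$$

Sampling the tuples and seeds adds at most $m^2\mathrm{Var}(A)/(Km)\le R/K$. This proves the first claim. The second follows because $\mathbb EF=\psi$ pointwise. ∎

### D.2 The Gradient of the Bias

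For a function $D$ on prefixes and trajectories, let $\bar D(h_t)=\sum_a\pi_b(a|h_t)D(h_t,a)$ for $t<T$, and let $\bar D(h_T)=D(\xi)$. Define
$$e_t[D]=\bar D(h_t)-D(z_t)\quad(t\le T),\qquad u_t[D]=D(z_{t+1})-\bar D(h_t)\quad(t<T).$$
Each $u_t[D]$ is a step-$t$ control variate, and telescoping gives
$$D(\xi)=D(z_0)+\sum_tu_t[D]+\sum_te_t[D]. \tag{4}$$

For sequences $s=(s_t(h_t))_{t\le T}$, let $\langle s,s'\rangle=\sum_t\mathbb E_P[s_ts'_t]$. We have the two bounds
$$\|e[D]\|^2\le4\sum_t\mathbb E_PD(z_t)^2+2\mathbb E_PD(\xi)^2,\qquad \mathbb E_{P^p}D^2\ge\eta\sum_t\mathbb E_PD(z_t)^2+\tfrac12\mathbb E_PD(\xi)^2 .$$
Adding a constant to $D$ does not change $e[D]$. Therefore
$$\|e[D]\|^2\le\Gamma\,\mathrm{Var}_{P^p}(D). \tag{5}$$

Now change the rule to $p'_t=p_t+s_t-s_{t-1}$, where $s_{-1}=0$, and suppose that $p'$ is also admissible. The total termination probability changes by $s_T$. Summation by parts gives
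$$\mathbb E_{P^{p'}}D-\mathbb E_{P^p}D=-\langle s,e[D]\rangle. \tag{6}$$
Comparing the joint laws of $\xi$ and the termination time, and using data processing, gives
$$\chi:=\chi^2(P^{p'}\|P^p)\le\eta^{-1}\sum_t\mathbb E_P(s_t-s_{t-1})^2+2\mathbb E_Ps_T^2\le\Gamma\|s\|^2 .$$

**Lemma 4.** *With $e=e[\psi-Y]$, we have $b(p')-b(p)\le-\langle s,e\rangle+5\Gamma\sqrt{Rm}\,\|s\|^2$.*

*Proof.* Put $x=m\Gamma\|s\|^2$, and write $dP^{p'}/dP^p=1+f$. The likelihood ratio of $m$ points equals $1+\sum_if(y_i)$ plus a centered remainder. The remainder has second moment $(1+\chi)^m-1-m\chi$, which is at most $x^2$ when $x\le1$.

The linear term changes the mean of $A$ by $\mathbb E_{P^p}[\psi f]$. By (6) and Cauchy–Schwarz,
$$|b(p')-b(p)+\langle s,e\rangle|\le x\sqrt{R/m}\qquad\text{when }x\le1 .$$

When $x>1$, apply this bound to $s/\sqrt x$, which also yields an admissible rule. Since $|b|\le\sqrt{R/m}$, we get $|\langle s,e\rangle|\le3\sqrt{xR/m}$. Thus
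$$b(p')-b(p)+\langle s,e\rangle\le(2+3\sqrt x)\sqrt{R/m}\le5x\sqrt{R/m}.$$
In both cases the claim follows from $x\sqrt{R/m}=\Gamma\sqrt{Rm}\,\|s\|^2$. ∎

### D.3 Descent on the Bias

Suppose that a number $\bar R\ge R$ is given. Set
$$\lambda=\frac1{20\Gamma\sqrt{\bar Rm}},\qquad \beta=\frac{\eta}{2K\lambda}=\frac{40\sqrt{\bar Rm}}K .$$
Start from $p_t=2\eta$, and repeat the following three steps $K$ times.

1. Compute $F$ from a fresh pool. Let $\hat e=e[F-Y]$, and let $\tilde e$ be $\hat e$ clipped to $[-\beta,\beta]$.
2. Record the following table $q$. At each $h_t$, choose $q(h_t,\cdot)$ with entries in $[0,1]$ so that $c_t^q$ is closest to $u_t[F-Y]$ in $L^2(\pi_b(\cdot|h_t))$.
3. Update the rule with $s=\lambda\tilde e$.

Each update changes $p_t$ by at most $\eta/K$, so the rule stays admissible. The procedure uses $K^2m$ trajectories.

**The residual is small on average.** Let $G=\langle\tilde e,\hat e\rangle$, so that $G\ge\|\tilde e\|^2$. We have $\langle\tilde e,e\rangle\ge G-\|\tilde e\|^2/4-\|\hat e-e\|^2$. Lemma 4 then gives
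$$b(p')-b(p)\le-\lambda\big(G/2-\|\hat e-e\|^2\big).$$
By (5) and Lemma 3, $\mathbb E\|\hat e-e\|^2\le3\Gamma R/K$. The bias can decrease by at most $2\sqrt{\bar R/m}$ in total. Summing over the rounds, we obtain
$$\frac1K\sum_k\mathbb E\,G_k\le\frac{86\,\Gamma\bar R}{K}. \tag{7}$$

**A small residual gives a good table.** Write $u_t=u_t[F-Y]$, $N=\mathrm{DR}_q-\rho_P^\pi$ and $\sigma^2=\mathbb E_PN^2$. Step 2 projects $u_t$ onto a convex set that contains $c_t^P$. Together with (1), this gives
$$\mathbb E_P\Big[N\sum_t(u_t-c_t^q)\Big]=\sum_t\mathbb E_P[(c_t^q-c_t^P)(u_t-c_t^q)]\ge0 .$$
Hence $\sigma^2\le\mathbb E_P[N(Y+\sum_tu_t)]$. By (4), the right side equals $\mathbb E_P[N(F-\sum_t\hat e_t)]$.

We know that $|N|\le B$ and $|\hat e_t-\tilde e_t|\le\tilde e_t\hat e_t/\beta$. Therefore
$$\sigma^2\le\sigma\big(\sqrt{\mathrm{Var}_PF}+\sqrt{HG}\big)+BG/\beta .$$
It follows that
$$\sigma^2\le(1+\varepsilon)\mathrm{Var}_PF+(1+\varepsilon^{-1})HG+2BG/\beta .$$

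Since $P^p\ge(1-\varepsilon)P$, we have $\mathrm{Var}_PF\le\mathrm{Var}_{P^p}F/(1-\varepsilon)$. Averaging over the rounds, and using Lemma 3 and (7), gives
$$\mathbb E\min_k\sigma_\pi^2(q_k)\le(1+C\varepsilon)R+C\varepsilon\bar R+CB\Gamma\sqrt{\bar R/m}\le(1+C\varepsilon)R+C\varepsilon\bar R+\frac{CH^4W^2}{\varepsilon^3m}. \tag{8}$$

### D.4 Proof of Theorem 3

Run the descent for every $\pi\in\Pi$ and every $\bar R\in\{2^jW^2/m:0\le j\le\lceil\log_2m\rceil\}$. All runs use the same $K^2m$ logged trajectories. Let $\mathcal Q$ consist of the recorded tables and the zero table.

If $R>W^2$, the zero table already has variance at most $W\le R$. Otherwise, some grid point lies in $[R,\,2R+W^2/m]$, and (8) applies. In both cases,
$$\mathbb E\,\sigma^2_{\pi,\mathcal Q}\le(1+C\varepsilon)R+\frac{CT^4W^2}{\varepsilon^3m}.$$

Now apply Theorem 1(ii) conditionally on $\mathcal Q$, with any $\mathcal M$, with $n=K^2m$ fresh trajectories, and with $\delta=1/n$. Since $|\mathcal Q|\le|\Pi|Km+1$, its remainder is at most $CW^2(1+\log(m|\Pi|))/m$. The failure event contributes at most $B^2/n\le W^2/m$. The total number of trajectories is $2K^2m\le CT^4m/\varepsilon^6$. ∎
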